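# A Short Proof and a Correction of a Convergence Theorem for the Symmetric ADMM with Two Relaxation Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu and Wang state that bounded sequences generated by a symmetric alternating direction method of multipliers have finite length, assuming the Kurdyka-Łojasiewicz (KL) property and conditions on the penalty and on two negative relaxation factors. We prove their theorem, exactly as stated, in a few lines. The proof shows that the theorem is vacuous, because its hypotheses leave one subproblem without a minimizer. If a stationary point of that subproblem is accepted instead, the statement is false. We then give one short argument for two nonvacuous replacements, both for bounded sequences, a KL augmented Lagrangian and a constraint matrix of full column rank. The first treats the stationary variant with the original factors $\alpha<s<0$, above a penalty threshold that cannot be lowered. The second treats the original algorithm with $|\alpha|<s$ and a sufficiently large penalty. Convergence rates follow when the KL property holds with an exponent.

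## Keywords

Symmetric ADMM, Coupled Objective, Nonconvex Optimization, Finite Length, Kurdyka-Łojasiewicz Inequality

## 1. Introduction

Models in imaging and statistical learning often join two blocks of variables both through a linear constraint and through a smooth term of the objective. We consider

$$\min_{x,y}\ f(x)+g(y)+H(x,y)\quad\text{s.t. } Ax+y=b. \tag{1}$$

Throughout, $m,n\ge1$, $A\in\mathbb R^{m\times n}$, $b\in\mathbb R^m$, and $f:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is proper and lower semicontinuous. The functions $g:\mathbb R^m\to\mathbb R$ and $H:\mathbb R^n\times\mathbb R^m\to\mathbb R$ have Lipschitz gradients, with constants $L_g$ and $L_h$.

For separable nonconvex problems, Hong *et al.* [1] and Li and Pong [2] analysed the alternating direction method of multipliers (ADMM) through the decrease of the augmented Lagrangian. Wang *et al.* [3] allowed either a nonsmooth objective that separates $x$ from $y$, or a smooth coupled one. Guo *et al.* [4] studied the classical method for (1). The symmetric method updates the multiplier twice per iteration. For $H=0$ it was treated by Wu *et al.* [5] with one relaxation factor, and by Lu and Guo [6] with two.

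Lu and Wang [7] carried the two-factor method over to (1). For a penalty $\beta>0$ and real factors $\alpha,s$, put

$$\mathcal L(x,y,\lambda)=f(x)+g(y)+H(x,y)-\langle\lambda,Ax+y-b\rangle+\frac{s\beta}{2}\|Ax+y-b\|^2. \tag{2}$$

This is the function $\mathcal L^s_\beta$ used in [7, Section 3]. Their scheme generates $w^k=(x^k,y^k,\lambda^k)$ by

$$\begin{cases}
x^{k+1}\in\arg\min_x \mathcal L(x,y^k,\lambda^k),\\
\lambda^{k+\frac12}=\lambda^k-\alpha\beta(Ax^{k+1}+y^k-b),\\
y^{k+1}\in\arg\min_y \mathcal L(x^{k+1},y,\lambda^{k+\frac12}),\\
\lambda^{k+1}=\lambda^{k+\frac12}-s\beta(Ax^{k+1}+y^{k+1}-b).
\end{cases} \tag{3}$$

The choice $(\alpha,s)=(0,1)$ gives the classical ADMM. With $G(x,y)=g(y)+H(x,y)$, stationarity in the two subproblems reads

$$\begin{cases}
0\in\partial f(x^{k+1})+\nabla_xH(x^{k+1},y^k)-A^{\mathrm T}\lambda^k+s\beta A^{\mathrm T}(Ax^{k+1}+y^k-b),\\
\lambda^{k+1}=\nabla_yG(x^{k+1},y^{k+1}).
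\end{cases} \tag{4}$$

The main result of Lu and Wang is the finite-length theorem [7, Theorem 9]. The only earlier proof we know is theirs, which passes through five lemmas on the iterates and a KL summation. Theorem 3 below is the same statement, and its proof uses a single quadratic upper bound.

That proof shows that no sequence satisfies the hypotheses, so we also determine what can be saved. Asking only for stationarity in the $y$-step makes the statement false (Example 1). A version with content therefore needs different hypotheses. Theorem 5 supplies them, and Examples 1 and 2 show that its condition $\kappa>\ell$ and its rank condition cannot be omitted.

Several ingredients of Theorem 5 are borrowed, although we prove them here. Lemma 2 is the valid part of the descent computation in [7]. The KL summation and the rate argument come from Attouch and Bolte [8], Attouch *et al.* [9] and Bolte *et al.* [10]. Adding squared terms to the augmented Lagrangian is also an established device. Boţ and Nguyen [11] assume the KL property for such a regularization, and Lin *et al.* [12] use a residual-augmented Lyapunov function. We shorten this step by observing that adding a squared residual is the same as evaluating $\mathcal L$ at a shifted multiplier. The KL property of $\mathcal L$ itself then suffices, and the $x$-step needs neither a proximal term nor any convexity.

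## 2. Preliminaries

This section fixes the terminology and estimates the effect of one iteration.

**Notations.** Norms are Euclidean, and $d(0,S)=\inf_{\xi\in S}\|\xi\|$. We set $\ell=L_g+L_h$ and, when $\alpha+s\neq0$,

$$\gamma=(\alpha+s)\beta,\qquad \kappa=s\beta\,\frac{s-\alpha}{s+\alpha},\qquad \delta=\frac{\kappa-\ell}{2}. \tag{5}$$

The symbol $\partial$ denotes the limiting subdifferential, and $w$ is a *critical point* of $F$ if $0\in\partial F(w)$. We use three standard facts about a proper lower semicontinuous $F$ [13, Chapters 8 and 10]:

- Every minimizer of $F$ is critical.
- If $h$ is $C^1$, then $\partial(F+h)=\partial F+\nabla h$.
- If $w_j\to w$, $F(w_j)\to F(w)<\infty$ and $d(0,\partial F(w_j))\to0$, then $w$ is critical.

**Definition 1.** ([9], [10]) A proper lower semicontinuous function $F$ has the *KL property* at $w^*\in\operatorname{dom}\partial F$ if there are an open neighbourhood $U$ of $w^*$, a number $\epsilon>0$ and a continuous concave $\varphi:[0,\epsilon)\to[0,\infty)$ with the following properties. We have $\varphi(0)=0$, the function $\varphi$ is $C^1$ with $\varphi'>0$ on $(0,\epsilon)$, and

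$$\varphi'\big(F(w)-F(w^*)\big)\,d(0,\partial F(w))\ge1\quad\text{if } w\in U \text{ and } 0<F(w)-F(w^*)<\epsilon .$$

If this holds at every point of $\operatorname{dom}\partial F$, then $F$ is a *KL function*.

Every proper lower semicontinuous semialgebraic function is a KL function [10]. We need this only for the examples.

**Definition 2.** A *first-order sequence* is a sequence satisfying (3) with the third line weakened to $\nabla_y\mathcal L(x^{k+1},y^{k+1},\lambda^{k+\frac12})=0$.

Every sequence generated by (3) is a first-order sequence. Every first-order sequence satisfies (4), and has $f(x^k)<\infty$ for $k\ge1$.

**Lemma 1.** If $h:\mathbb R^m\to\mathbb R$ has an $\ell$-Lipschitz gradient, then

$$|h(y+v)-h(y)-\langle\nabla h(y),v\rangle|\le\frac{\ell}{2}\|v\|^2\quad\text{for all } y,v .$$

*Proof.* The expression inside the absolute value equals $\int_0^1\langle\nabla h(y+tv)-\nabla h(y),v\rangle\,dt$, and the integrand has modulus at most $\ell t\|v\|^2$. □

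For a first-order sequence, put $r^k=Ax^k+y^k-b$. When an index $k\ge1$ is fixed, we abbreviate

$$p=Ax^{k+1}+y^k-b,\quad q=r^{k+1},\quad u=x^{k+1}-x^k,\quad v=y^{k+1}-y^k,\quad z=\lambda^{k+1}-\lambda^k .$$

**Lemma 2.** If $\alpha+s\ne0$, every first-order sequence satisfies, for $k\ge1$,

$$p=-\frac{s}{\alpha+s}v-\frac z\gamma,\qquad q=\frac{\alpha}{\alpha+s}v-\frac z\gamma, \tag{6}$$

$$\mathcal L(w^{k+1})-\mathcal L(w^k)\le-\delta\|v\|^2+\frac{\|z\|^2}{\gamma}. \tag{7}$$

*Proof.* Solving $v=q-p$ and $z=-\beta(\alpha p+sq)$ gives (6).

The $x$-step does not increase $\mathcal L$. The $y$-objective is $G(x^{k+1},\cdot)$ plus a quadratic with Hessian $s\beta I$, and its gradient vanishes at $y^{k+1}$. By Lemma 1 at $y^{k+1}$, the change of $\mathcal L$ in the $y$-step is therefore at most $\frac{\ell-s\beta}{2}\|v\|^2$. By (6), the two multiplier steps together change $\mathcal L$ by

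$$\alpha\beta\|p\|^2+s\beta\|q\|^2=\frac{\alpha s\beta}{\alpha+s}\|v\|^2+\frac{\|z\|^2}{\gamma}.$$

Adding these contributions gives (7). □

## 3. Convergence Analysis

The parameter conditions of [7] are the following.

**Assumption A.** $\alpha<s<0$ and $\beta>-\ell/s$.

In the notation (5), the descent constant of [7, Lemma 5] is

$$\eta=\min\Big\{\delta-\frac{2(L_g^2+L_h^2)}{\gamma},\ -\frac{2L_h^2}{\gamma}\Big\}. \tag{8}$$

**Theorem 3.** ([7, Theorem 9]) Let $\{w^k\}$ be a bounded sequence generated by (3). If Assumption A holds, $\eta>0$ and $\mathcal L$ is a KL function, then $\sum_k\|w^{k+1}-w^k\|<\infty$ and $\{w^k\}$ converges to a critical point of $\mathcal L$.

*Proof.* Assumption A gives $\ell+s\beta<0$. Let $\psi=\mathcal L(x^1,\cdot,\lambda^{\frac12})$. Lemma 1, applied to $G(x^1,\cdot)$, yields

$$\psi(y)\le\psi(0)+\langle\nabla\psi(0),y\rangle+\frac{\ell+s\beta}{2}\|y\|^2\longrightarrow-\infty\qquad(\|y\|\to\infty).$$

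So $\psi$ has no minimizer, and $y^1$ does not exist. No sequence satisfies the hypotheses, and the theorem holds vacuously. □

**Remark 3.1.** The same proof applies to the rate theorem [7, Theorem 11]. Taking both factors positive does not give either theorem content, since then $\gamma>0$ and (8) forces $\eta\le0$.

The argument in [7] uses the $y$-step only through (4), so one might hope that Theorem 3 extends to first-order sequences. It does not, even when $A$ is invertible and every step is uniquely determined.

**Example 1.** Fix any $\alpha<s<0$ and $\beta>0$, so that $0<\kappa<|s|\beta$. Let $\varepsilon>0$ and $\tau=\kappa+\varepsilon$. Take $m=n=1$ and $b=0$. Let $f$ be $0$ on $\{\pm\tau/\varepsilon\}$ and $+\infty$ elsewhere, and put

$$g(y)=-\frac\tau2y^2,\qquad H(x,y)=\varepsilon xy,\qquad A=-\frac{\varepsilon\kappa}{s\beta\tau}.$$

Then $\mathcal L$ is semialgebraic, $L_g=\tau$, $L_h=\varepsilon$, $\ell=\kappa+2\varepsilon$ and $\delta=-\varepsilon$. For small $\varepsilon$, Assumption A holds and $\eta>0$. We claim that the bounded divergent sequence

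$$w^k=(-1)^k(\tau/\varepsilon,\ 1,\ 0)$$

is a first-order sequence.

On $\operatorname{dom}f$, the $x$-objective is a constant plus $(\varepsilon+s\beta A)xy^k=\varepsilon^2xy^k/\tau$. Its unique minimizer is $x^{k+1}$. Next, $Ax^{k+1}=\frac{s-\alpha}{s+\alpha}y^k$, so

$$p=\frac{2s}{\alpha+s}y^k,\qquad q=-\frac{2\alpha}{\alpha+s}y^k.$$

Hence $\alpha p+sq=0$, and the two multiplier steps return $\lambda^{k+1}=0$. Finally, $\nabla_yG(x^{k+1},y^{k+1})=-\tau y^{k+1}+\varepsilon x^{k+1}=0=\lambda^{k+1}$. Thus $y^{k+1}$ is the unique stationary point of the strictly concave $y$-objective, which proves the claim.

For instance, $(\alpha,s,\beta,\varepsilon)=(-3,-1,4,\frac12)$ gives $A=\frac1{10}$, $\ell=3$, $\eta=\frac1{32}$ and $w^k=(-1)^k(5,1,0)$.

The step of [7] that fails here is the last line of its display (24). There an upper bound for $\|z\|^2$ is multiplied by the negative number $1/\gamma$ without reversing the inequality.

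**Example 2.** Take $m=n=1$, $A=b=0$, $f=g=0$ and $H=\varepsilon y^2/2$. Then $w^k=((-1)^k,0,0)$ is a first-order sequence for all parameters. So conditions on $(\alpha,s,\beta)$ alone cannot force $\{x^k\}$ to converge.

We now give hypotheses under which first-order sequences do converge. When $\delta>0$, put

$$K=\frac{\max\{\alpha^2,s^2\}}{(\alpha+s)^2\,\delta}+\frac1{|\gamma|},\qquad c=\frac1{2K}.$$

**Assumption B.** $\kappa>\ell$, and one of the following holds:

(i) $\alpha<s<0$;

(ii) $|\alpha|<s$, there is $\mu>0$ with $\|Ax\|\ge\mu\|x\|$ for all $x$, and $\gamma>4M^2$, where $M=\ell/\sqrt\delta+L_h\sqrt{2K}/\mu$.

For fixed $(\alpha,s)$ in either range, $\kappa$ and $|\gamma|$ are positive multiples of $\beta$. Hence $K$ and $M^2$ are $O(1/\beta)$, and the conditions on $\beta$ hold whenever $\beta$ is large enough.

The proof follows the points with shifted multiplier

$$\hat w^k=(x^k,\ y^k,\ \lambda^k-cr^k).$$

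By (2), their values are

$$E_k:=\mathcal L(\hat w^k)=\mathcal L(w^k)+c\|r^k\|^2 .$$

We measure the $k$-th step by

$$N_k=\delta\|v\|^2+\frac{\|z\|^2}{|\gamma|},\qquad D_k=\Big(N_k+\frac{\|r^k\|^2}{K}\Big)^{1/2}.$$

**Lemma 4.** Under Assumption B there is $C>0$ such that every first-order sequence satisfies, for $k\ge1$,

$$D_k^2\le C(E_k-E_{k+1}), \tag{9}$$

$$\|r^k\|+\|Au\|+\|v\|+\|z\|+d\big(0,\partial\mathcal L(\hat w^{k+1})\big)\le CD_k. \tag{10}$$

*Proof.* By (6), the identity $Au=p-r^k$ and the Cauchy-Schwarz inequality,

$$\|p\|^2\le KN_k,\qquad \|q\|^2\le KN_k,\qquad \|Au\|\le\sqrt{2K}\,D_k. \tag{11}$$

In particular $c\|q\|^2\le N_k/2$. Adding $c\|q\|^2-c\|r^k\|^2$ to both sides of (7) gives

$$E_{k+1}-E_k\le-\frac12D_k^2+\Big(\frac1\gamma+\frac1{|\gamma|}\Big)\|z\|^2 .$$

In case (i) the last term vanishes. In case (ii), the second line of (4) and (11) give $\|z\|\le\ell\|v\|+L_h\|u\|\le MD_k$. The last term is then at most $(2M^2/\gamma)D_k^2$, and $2M^2/\gamma<\frac12$. This proves (9).

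Differentiating (2) at $\hat w^{k+1}$ and using (4), we get

$$\begin{pmatrix}\nabla_xH(x^{k+1},y^{k+1})-\nabla_xH(x^{k+1},y^k)+A^{\mathrm T}(s\beta v-z+cq)\\ (s\beta+c)q\\ -q\end{pmatrix}\in\partial\mathcal L(\hat w^{k+1}).$$

The norm of this vector is at most a constant times $\|v\|+\|z\|+\|q\|$. So (10) follows from (11) and the definition of $D_k$. □

**Theorem 5.** Let $\{w^k\}$ be a bounded first-order sequence. If Assumption B holds and $\mathcal L$ is a KL function, then $\{(Ax^k,y^k,\lambda^k)\}$ has finite length and every cluster point of $\{w^k\}$ is critical for $\mathcal L$. If also $A$ has full column rank, as it does in case (ii), then

$$\sum_{k=0}^\infty\|w^{k+1}-w^k\|<\infty$$

and $\{w^k\}$ converges to a critical point of $\mathcal L$.

*Proof.* The sequence $\{\hat w^k\}$ is bounded and $\mathcal L$ is lower semicontinuous, so $\{E_k\}$ is bounded below. By (9), $E_k$ decreases to a finite limit $E_*$, and $D_k\to0$. By (10), $r^k\to0$. Hence $\{w^k\}$ and $\{\hat w^k\}$ have the same nonempty compact set $\Omega$ of cluster points.

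Let $w^{k_j+1}\to w^*=(x^*,y^*,\lambda^*)\in\Omega$. By (10), $(y^{k_j},\lambda^{k_j})\to(y^*,\lambda^*)$. The $x$-step gives

$$\mathcal L(x^{k_j+1},y^{k_j},\lambda^{k_j})\le\mathcal L(x^*,y^{k_j},\lambda^{k_j}),$$

so $\limsup_j f(x^{k_j+1})\le f(x^*)$. With lower semicontinuity, this gives $f(x^{k_j+1})\to f(x^*)$. Therefore $\mathcal L(w^*)=\lim_j\mathcal L(\hat w^{k_j+1})=E_*$, and $w^*$ is critical by (10).

Cover $\Omega$ by finitely many neighbourhoods from Definition 1, centred at points of $\Omega$. Let $\varphi$ be the sum of the associated concave functions, on their common domain. Put $e_k=E_k-E_*$. For all large $k$, the point $\hat w^k$ lies in one of these neighbourhoods, so (10) gives

$$C\,\varphi'(e_k)\,D_{k-1}\ge1\qquad\text{if } e_k>0. \tag{12}$$

By (9), (12) and concavity,

$$D_k^2\le C(e_k-e_{k+1})\le C^2D_{k-1}\big(\varphi(e_k)-\varphi(e_{k+1})\big).$$

This also holds if $e_k=0$, because then $e_{k+1}=D_k=0$. The arithmetic-geometric mean inequality turns it into

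$$2D_k\le D_{k-1}+C^2\big(\varphi(e_k)-\varphi(e_{k+1})\big).$$

Summing over a finite range, cancelling and passing to the limit, we obtain for all large $k$

$$S_k:=\sum_{j\ge k}D_j\le D_{k-1}+C^2\varphi(e_k)<\infty. \tag{13}$$

By (10), $\{(Ax^k,y^k,\lambda^k)\}$ has finite length. If $A$ has full column rank, then $\|u\|$ is at most a constant times $\|Au\|$. In that case $\{w^k\}$ has finite length, and its limit belongs to $\Omega$. □

**Remark 3.2.** In case (i), the condition $\kappa>\ell$ cannot be replaced by $\kappa>t\ell$ for any $t<1$, whatever the factors $\alpha<s<0$. Indeed, $\kappa/\ell\to1$ in Example 1 as $\varepsilon\to0$. We do not decide the case $\kappa=\ell$, and we do not claim that the threshold in case (ii) is optimal.

**Remark 3.3.** Case (ii) has content for the algorithm (3) itself. Suppose in addition that $f$ is bounded below and $s\beta>\max\{\ell,L_h/\mu^2\}$. By Lemma 1 both subproblems are coercive, so (3) is well defined from every starting point. For $k\ge1$, (9), (4) and Lemma 1 give

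$$E_1\ge\mathcal L(w^k)\ge f(x^k)+G(x^k,b-Ax^k)+\frac{s\beta-\ell}{2}\|r^k\|^2 .$$

If $x\mapsto f(x)+G(x,b-Ax)$ is coercive, as assumed in [3], this bounds $\{x^k\}$ and $\{r^k\}$. Then $\{y^k\}$ is bounded, and so is $\{\lambda^k\}$ by (4).

**Theorem 6.** (Convergence rate) Let the hypotheses of Theorem 5 hold with $A$ of full column rank, and let $w^*=\lim_k w^k$. Suppose that the KL property at $w^*$ holds with $\varphi(t)=at^{1-\theta}$, where $a>0$ and $\theta\in[0,1)$.

(i) If $\theta=0$, then $w^k=w^*$ for all large $k$.

(ii) If $0<\theta\le\frac12$, then $\|w^k-w^*\|=O(\rho^k)$ for some $\rho\in(0,1)$.

(iii) If $\frac12<\theta<1$, then $\|w^k-w^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big)$.

*Proof.* Since $\Omega=\{w^*\}$, (12) and (13) hold with the given $\varphi$. By (10), $\|w^k-w^*\|=O(S_k)$.

If $\theta=0$, then (12) and $D_k\to0$ force $e_k=0$ for large $k$. Hence $S_k=0$, which gives (i).

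If $\theta>0$, then (12) gives $\varphi(e_k)=O\big(D_{k-1}^{(1-\theta)/\theta}\big)$. Put $\nu=\max\{1,\theta/(1-\theta)\}$. By (13), there is $C_1>0$ such that

$$S_k^\nu\le C_1D_{k-1}=C_1(S_{k-1}-S_k)\quad\text{for all large } k .$$

For $\nu=1$ this says $S_k\le\frac{C_1}{1+C_1}S_{k-1}$, which gives (ii).

For $\nu>1$ we may assume that all $S_k$ are positive. If $k$ is large and $S_{k-1}\le2S_k$, then

$$S_k^{1-\nu}-S_{k-1}^{1-\nu}\ge(\nu-1)S_{k-1}^{-\nu}(S_{k-1}-S_k)\ge\frac{\nu-1}{2^\nu C_1}.$$

If $S_{k-1}>2S_k$, the same difference is at least $(2^{\nu-1}-1)S_1^{1-\nu}$. So $S_k^{1-\nu}$ grows at least linearly, and $S_k=O(k^{-1/(\nu-1)})$, which gives (iii). □

## 4. Conclusion

The main theorem of [7] follows from one quadratic bound, because its hypotheses make the $y$-subproblem unbounded below. Its extension to stationary $y$-steps is false. For bounded sequences, a KL augmented Lagrangian and $A$ of full column rank, the intended conclusion holds in two settings. One is the stationary variant with $\alpha<s<0$ and $s\beta(s-\alpha)/(s+\alpha)>L_g+L_h$. The other is the original algorithm with $|\alpha|<s$ and $\beta$ sufficiently large. Both follow from a single descent estimate for the augmented Lagrangian at a shifted multiplier.
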